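\documentclass[11pt]{amsart}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\CC}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Poly}{\operatorname{Poly}}
\newcommand{\capc}{\operatorname{cap}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Was}{\mathcal W_1}
\newcommand{\dd}{\mathsf d}

\title[Sharp Range and Rate for Quenched Growth]{The Sharp Range and Rate of the Harmonic-Measure Law for Quenched Normal Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

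\begin{document}
\begin{abstract}
Freeze the $N$ eigenvalues of a random normal matrix and add $M$ more,
distributed as a Coulomb gas in the field of the frozen ones. Alekseev
showed that, for a regular analytic droplet and $\log N\ll M\ll N$, the
new points equidistribute with respect to harmonic measure. We prove that
this law holds if and only if $M\to\infty$ and $M/N\to0$. The confining
potential need only be $C^2$ near its coincidence set and satisfy a
capacity condition, which allows disconnected droplets and singular
boundaries. For a regular analytic outer boundary we also find the speed
of convergence. Uniformly for $1\le M\le\varepsilon N$, with $\varepsilon$
a small constant, the expected $1$-Wasserstein distance to harmonic
measure is of exact order $M^{-1}\log(2M)+M/N$. The mean distance of a new
eigenvalue from the outer boundary has the same order.
\end{abstract}

\maketitle

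\section{Introduction}

The spectrum of a large random normal matrix behaves as a planar Coulomb
gas and occupies a compact set, the droplet. If particles are added at
fixed weight and the whole gas relaxes, the extra charge appears on the
outer boundary and is distributed there by harmonic measure. This is the
link between normal matrices and Laplacian growth \cite{ABWZ,HM}.

In \emph{quenched growth}, introduced by Alekseev \cite{Alekseev}, the gas
does not relax. The $N$ old eigenvalues $Y=\{y_1,\ldots,y_N\}$ stay where
they are. A batch of $M$ new ones is drawn from the Coulomb gas whose
one-particle weight is proportional to
\[
 |q_Y(z)|^2e^{-2NQ(z)},\qquad q_Y(z)=\prod_{i=1}^N(z-y_i),
\]
where $Q$ is the potential. The main theorem of \cite{Alekseev} says that
the batch still converges to the harmonic measure $\omega_D$ of the
droplet $D$. It assumes that $\log N\ll M\ll N$, that $Q$ is real analytic
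and strictly subharmonic near $D$, and that $D$ is a smooth Jordan region
equal to the coincidence set of the obstacle problem.

Our first result determines the range of this law. Convergence holds
exactly when
\[
 M\to\infty\qquad\text{and}\qquad M/N\to0,
\]
so the batch may grow arbitrarily slowly. Analyticity is not needed. We
ask that the confining potential be $C^2$ near the coincidence set, and
that the interior points of this set at which $\Delta Q>0$ carry its full
capacity. Several components, holes, cusps, and hard walls away from the
coincidence set are allowed.

Our second result gives the order of the error when the outer boundary is
regular analytic, a setting that includes that of \cite{Alekseev}. If
$\widehat\mu_Z$ is the empirical measure of the batch, then
\[
 \E\,\Was(\widehat\mu_Z,\omega_D)\asymp\frac{\log(2M)}{M}+\frac MN,
 \qquad 1\le M\le\varepsilon N,
\]
where $\Was$ is the $1$-Wasserstein distance and $\varepsilon>0$ depends
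only on $Q$. The same two-sided estimate holds for the mean distance of a
new eigenvalue from the outer boundary. Control of this distance is one of
the problems raised in \cite[Section~6]{Alekseev}.

The condition $M\gg\log N$ in \cite{Alekseev} comes from bounds on the
frozen weight that lose a power of $N$ for each new particle. We avoid
this loss by showing that the value of a polynomial at a bulk point is
controlled by its $L^2$ norm in the normalized frozen weight. The constant
is random, but it is independent of the degree and its tail is bounded
uniformly in $N$. The starting observation is that each old eigenvalue is
itself a batch of size one in the field of the others. That field must
therefore put mass wherever eigenvalues are found, and the work is to show
that this mass survives when the eigenvalue is put back.

The frozen weight has been studied as a random measure. Under analyticity
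assumptions, Bourgade, Dubach, Hartung, and Keles \cite{BDHK} proved that
normalized subcritical powers of $|q_Y|$, including the square, converge
to Gaussian multiplicative chaos. This controls the mass of each fixed
disk in the limit. We need tail bounds for disks of all sizes and for less
regular potentials, and we prove them directly. We use neither \cite{BDHK}
nor the orthogonal-polynomial asymptotics of \cite{HW}.

Several of our tools have well-known sources. The energy-gap argument and
the comparison of the batch with the rank-$(N+M)$ ensemble are taken from
\cite{Alekseev}. H\"ormander's estimate with the obstacle solution as
weight is used as in \cite{Berman,AHM}. Logarithmic cutoffs that detect a
single particle come from the rigidity argument of Ghosh and Peres
\cite{GP}, and Lagrange interpolation at the particles of a Coulomb gas
appears in \cite{AR}. The passage from masses of disks to polynomial
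inequalities follows the mass-density criteria of \cite{ST,BLPW}. Bounds
on discrepancy or transport in terms of potentials belong to the
Erd\H os--Tur\'an tradition \cite{AB,SodinTsirelson}. For Wasserstein
rates of the full spectrum, see \cite{GarciaArias}.

Section~\ref{sec:model} sets up the model, and Section~\ref{sec:results}
states the two theorems. They are proved in Sections~\ref{sec:range}
and~\ref{sec:rate}. Section~\ref{sec:conclusion} lists some remaining
questions. Appendix~\ref{app:transport} contains a deterministic transport
inequality used for the rate.

\section{The normal-matrix ensemble and quenched growth}\label{sec:model}

We use the normalizations $dA=\pi^{-1}dx\,dy$ and
$\Delta=\partial\bar\partial$. The open disk with center $z$ and radius
$t$ is $B(z,t)$, and $\Poly_{<n}$ consists of the polynomials of degree
below $n$. The logarithmic potential and energy of a compactly supported
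measure are
\[
 U^\nu(z)=\int\log|z-w|\,d\nu(w),\qquad
 \mathcal E(\nu)=\int U^\nu\,d\nu .
\]
Standard facts of potential theory are taken from
\cite{Ransford,SaffTotik}, and those on determinantal processes from
\cite{HKPV}. Positive constants $c,C$ may change from line to line. They
may depend on $Q$ and on sets fixed in advance, but never on $N$, $M$, or
$Y$. Throughout, $N$ exceeds a constant of the same kind.

\subsection{Polynomial ensembles}
Let $m$ be a nonzero absolutely continuous measure on $\CC$ with
$\Poly_{<n}\subset L^2(m)$. Its \emph{rank-$n$ ensemble} is the
probability law proportional to $|V(X)|^2\,dm^{\otimes n}(X)$, where
$V(X)=\prod_{i<j}(x_j-x_i)$. Let $H_j$ be the least squared norm of a
monic polynomial of degree $j$. The normalizing constant is
$n!\prod_{j<n}H_j$. The ensemble is determinantal, and its kernel $K_n$ is
the reproducing kernel of $\Poly_{<n}$. In particular, its intensity is
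$K_n(z,z)\,dm(z)$, where
\begin{equation}\label{eq:extremal}
 K_n(z,z)=\sup_{0\ne p\in\Poly_{<n}}\frac{|p(z)|^2}{\|p\|^2_{L^2(m)}} .
\end{equation}
If $e_0,\ldots,e_{n-1}$ are the orthonormal polynomials and $f$ is real
and bounded, then
\begin{equation}\label{eq:variance}
 \operatorname{Var}\sum_if(x_i)
 =\sum_{j<n}\dist_{L^2(m)}(fe_j,\Poly_{<n})^2 .
\end{equation}
Hence the variance of the number of points in a set is at most its mean.

\begin{lemma}[Two moments of the characteristic polynomial]\label{lem:moments}
Suppose $\Poly_{<n+1}\subset L^2(m)$, and put $q_X(z)=\prod_i(z-x_i)$. In
the rank-$n$ ensemble, for every $z\in\CC$,
\begin{align}
 \E|q_X(z)|^2&=H_nK_{n+1}(z,z),\label{eq:second}\\
 \E|q_X(z)|^{-1/2}&\le\bigl(H_{n-1}K_n(z,z)\bigr)^{-1/4}
 \int\frac{K_n(y,y)}{|z-y|^{1/2}}\,dm(y).\label{eq:negative}
\end{align}
\end{lemma}
\begin{proof}
The first formula is classical. To obtain it, write $V(X)q_X(z)=V(X,z)$ as
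a determinant of orthogonal polynomials, expand along the row of $z$, and
integrate over $X$.

For the second, apply Lagrange interpolation to $p=K_n(\cdot,z)$ and use
the subadditivity of the square root:
\[
 \Bigl|\frac{p(z)}{q_X(z)}\Bigr|^{1/2}
 \le\sum_i\Bigl|\frac{p(x_i)}{(z-x_i)q_X'(x_i)}\Bigr|^{1/2}.
\]
If $\PP_{n-1}$ denotes the rank-$(n-1)$ ensemble, the joint law of
$X'=X\setminus\{x_i\}$ and $y=x_i$ is
\begin{equation}\label{eq:deletion}
 \frac{|q_{X'}(y)|^2}{nH_{n-1}}\,\PP_{n-1}(dX')\,dm(y).
\end{equation}
Since $q_X'(x_i)=q_{X'}(y)$, the sum has expectation
\[
 \frac1{H_{n-1}}\int\frac{|p(y)|^{1/2}}{|z-y|^{1/2}}\,
 \E_{n-1}|q_{X'}(y)|^{3/2}\,dm(y).
\]
By \eqref{eq:second} and Jensen's inequality, the inner expectation is at
most $(H_{n-1}K_n(y,y))^{3/4}$. It remains to use $p(z)=K_n(z,z)$ and
$|p(y)|^2\le K_n(z,z)K_n(y,y)$.
\end{proof}

\subsection{The potential and the droplet}\label{sec:potential}
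Let $Q:\CC\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous, finite on
a set of positive area, and satisfy
$\liminf_{|z|\to\infty}Q(z)/\log|z|>1$. A unique probability measure $\mu$
minimizes $2\int Q\,d\mu-\mathcal E(\mu)$, and its support is the droplet
$D$. For a suitable constant, $\widehat Q=U^\mu+\mathrm{const}$ satisfies
$\widehat Q\le Q$ quasi-everywhere and $\widehat Q\ge Q$ on $D$
\cite[Theorem~I.1.3]{SaffTotik}. The \emph{coincidence set}
$S=\{Q\le\widehat Q\}$ is compact and contains $D$. We always assume that
\[
 Q\text{ is of class }C^2\text{ in a neighborhood of }S .
\]
The submean property then gives $\widehat Q\le Q$ everywhere, and the
continuity principle shows that $\widehat Q$ is continuous. Thus
$W=Q-\widehat Q$ vanishes on $S$ and is positive elsewhere.

Let $r=\capc S$, let $\omega$ be the unweighted equilibrium measure of
$S$, and put $g=U^\omega-\log r\ge0$. For the weight
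$d\lambda_N=e^{-2NQ}dA$, we write $h_j$ for the least squared monic norms,
$\phi_j$ for the orthonormal polynomials, and $R_n\,dA$ for the intensity
of the rank-$n$ ensemble. The growth condition gives
$\Poly_{<n}\subset L^2(\lambda_N)$ for $n\le(1+c)N$.

We recall the usual bounds on weighted polynomials. Near $S$, the function
$NQ$ is within $O(1)$ of an affine function on each disk of radius
$N^{-1/2}$. Therefore, for $z$ in a fixed neighborhood of $S$ and $u$
holomorphic in $B(z,N^{-1/2})$,
\begin{equation}\label{eq:submean}
 |u(z)|^2e^{-2NQ(z)}\le CN\int_{B(z,N^{-1/2})}|u|^2\,d\lambda_N .
\end{equation}
So $R_n\le CN$ in this neighborhood, for every rank $n$. If
$\deg p\le N+j$ with $j\ge0$, then $\log|p|-N\widehat Q-jg$ is subharmonic
off $S$ and bounded above near infinity. The maximum principle and
\eqref{eq:extremal} yield
\begin{equation}\label{eq:exterior}
 R_{N+j+1}\le CNe^{-2NW+2jg}\qquad\text{on }\CC .
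\end{equation}
Outside a compact neighborhood $K$ of $S$ we have $W\ge c_K\log(2+|z|)$,
while $g\le C\log(2+|z|)$. Hence there is $\varepsilon_K>0$ such that
\begin{equation}\label{eq:tail}
 \int_{\CC\setminus K}(1+|z|^2)\,e^{-2NW+2jg}\,dA\le e^{-cN},
 \qquad 0\le j\le\varepsilon_KN .
\end{equation}
One consequence is
\begin{equation}\label{eq:ratio}
 h_N\le h_{N-1}\int|z\phi_{N-1}|^2\,d\lambda_N\le Ch_{N-1}.
\end{equation}

\subsection{Quenched growth: the ensemble of the frozen measure}
Let $Y$ follow the rank-$N$ ensemble of $\lambda_N$, with law $\PP_Y$ and
expectation $\E_Y$. Define the \emph{frozen measure} and its norm by
\[
 dm_Y=\frac{|q_Y|^2\,d\lambda_N}{(N+1)h_N},\qquad
 \|p\|_Y^2=\int|p|^2\,dm_Y .
\]
By \eqref{eq:second}, $\E_Ym_Y(\CC)=1$. A \emph{batch size} is an integer
$M\ge1$ with $\Poly_{<N+M}\subset L^2(\lambda_N)$. Given $Y$, the batch
$Z=\{z_1,\ldots,z_M\}$ follows the rank-$M$ ensemble of $m_Y$. This is the
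law studied in \cite{Alekseev}. We put
$\widehat\mu_Z=M^{-1}\sum_j\delta_{z_j}$.

From now on, $H_j$ denotes the least squared monic norm for $m_Y$, and
$k_n(z)$ denotes the quantity \eqref{eq:extremal} for $m_Y$. The
conditional intensity of the batch is $d\nu_Y=k_M\,dm_Y$. Constants belong
to $\Poly_{<M}$, and $q_Y\Poly_{<M}\subset\Poly_{<N+M}$. So
\eqref{eq:extremal} gives
\begin{equation}\label{eq:sandwich}
 \frac{m_Y}{m_Y(\CC)}\le\nu_Y\le R_{N+M}\,dA .
\end{equation}

\section{Quenched harmonic measure: range and rate}\label{sec:results}

We call the open set
\[
 \Omega=\{z\in\operatorname{int}S:\Delta Q(z)>0\}
\]
the \emph{bulk}. On it $d\mu=2\Delta Q\,dA$, so $\Omega\subset D\subset S$.
The only geometric assumption of the first theorem is
\begin{equation}\label{eq:capacity}
 \sup\{\capc E:E\subset\Omega\text{ compact}\}=\capc S .
\end{equation}
It implies that $D$ and $S$ have the same equilibrium measure. Thus
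$\omega=\omega_D$, the harmonic measure of the exterior of $D$ seen from
infinity.

\begin{theorem}[Sharp range of the harmonic-measure law]\label{thm:range}
Let $Q$ be as in Section~\ref{sec:potential}, assume \eqref{eq:capacity},
and let $M=M_N$ be any sequence of batch sizes. The following are
equivalent.
\begin{enumerate}
\item[(i)] For every open weak neighborhood $\mathcal U$ of $\omega_D$,
the conditional probability $\PP(\widehat\mu_Z\notin\mathcal U\mid Y)$
tends to zero in $\PP_Y$-probability.
\item[(ii)] $M_N\to\infty$ and $M_N/N\to0$.
\end{enumerate}
Moreover, for each such $\mathcal U$ there are $c,C,\varepsilon>0$ such
that, for large $N$ and all $1\le M\le\varepsilon N$,
\begin{equation}\label{eq:quantitative}
 \PP_Y\Bigl\{\PP(\widehat\mu_Z\notin\mathcal U\mid Y)>e^{-cM^2}+e^{-cN}\Bigr\}
 \le Ce^{-cM}.
\end{equation}
\end{theorem}

\begin{remark}[The capacity condition]
Condition \eqref{eq:capacity} holds whenever $S$ is the union of the
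closures of finitely many components of $\Omega$, however rough their
boundaries are. To see this, exhaust each of these components by continua,
and let $E_n$ be their union at step $n$. The Green function of a
continuum $E$ of diameter at least $c$ is at most $C\dist(z,E)^{1/2}$.
Hence the Green functions $g_{E_n}$ tend to zero uniformly on $S$, and
$\log(\capc S/\capc E_n)=\int g_{E_n}\,d\omega\to0$.
\end{remark}

Let $\gamma$ be the boundary of the unbounded component of
$\CC\setminus S$, and put $\dd(z)=\dist(z,\gamma)$. We say that the outer
boundary is \emph{regular analytic} if $\gamma$ is an analytic Jordan
curve, $Q$ is real analytic with $\Delta Q>0$ near $\gamma$, and $S$
contains all points inside $\gamma$ that are close enough to $\gamma$.
These conditions imply \eqref{eq:capacity}. They hold under the
assumptions of \cite[Theorem~3.1]{Alekseev}, and they also allow holes.

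Recall that $\Was(\nu,\nu')$ is the supremum of $\int f\,d(\nu-\nu')$ over
real $1$-Lipschitz functions $f$.

\begin{theorem}[Sharp rate]\label{thm:rate}
Let $Q$ be as in Section~\ref{sec:potential}, with a regular analytic
outer boundary. There are $c,C,\varepsilon>0$ such that, for large $N$ and
all $1\le M\le\varepsilon N$,
\begin{equation}\label{eq:rate}
 c\Bigl(\frac{\log 2M}{M}+\frac MN\Bigr)
 \le\E\Bigl[\frac1M\sum_{j=1}^M\dd(z_j)\Bigm|Y\Bigr]
 \le\E\bigl[\Was(\widehat\mu_Z,\omega_D)\bigm|Y\bigr]
 \le C\Bigl(\frac{\log 2M}{M}+\frac MN\Bigr)
\end{equation}
with $\PP_Y$-probability at least $1-CM^{-c}$. The same inequalities hold
for the unconditional expectations.
\end{theorem}

In this range the smallest error is therefore of order $\sqrt{\log N/N}$,
attained at $M\asymp\sqrt{N\log N}$.

The proofs also show that a fixed part of the bulk receives a number of
new eigenvalues of order one, whatever the size of the batch.

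\begin{corollary}[New eigenvalues in the bulk]\label{cor:bulk}
Let $Q$ be as in Section~\ref{sec:potential}, and let $E\subset\Omega$ be
compact with nonempty interior. For large $N$ and all $T\ge1$, with
$\PP_Y$-probability at least $1-CT^{-c}$,
\[
 T^{-1}\le\E[\#(Z\cap E)\mid Y]\le T\qquad\text{for every batch size }M .
\]
\end{corollary}

This agrees with the simulations of \cite[Section~5]{Alekseev}, where the
mean number of points deep inside the droplet hardly changes with $M$. A
similar effect is known for outliers of weakly confined gases \cite{BGNW}.

\section{Proof of Theorem~\ref{thm:range}}\label{sec:range}

Fix $\kappa>0$ and put
\[
 \Omega_\kappa=\{z\in\Omega:\Delta Q(z)>\kappa\},\qquad
 d_\kappa(z)=\dist(z,\CC\setminus\Omega_\kappa).
\]
Both theorems depend on the following estimate.

\begin{proposition}[Uniform point evaluation]\label{prop:evaluation}
There are constants $L,\alpha,b,C>0$ and, for each large $N$, a random
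variable $\Xi_Y\ge1$ such that $\PP_Y\{\Xi_Y>T\}\le CT^{-b}$ for all
$T\ge1$, and
\begin{equation}\label{eq:evaluation}
 |p(z)|^2\le\Xi_Y\,d_\kappa(z)^{-\alpha}\,\|p\|_Y^2
\end{equation}
for every polynomial $p$ and every $z$ with $d_\kappa(z)\ge2LN^{-1/2}$.
\end{proposition}

Section~\ref{sec:dbar} recalls two consequences of H\"ormander's estimate.
In Section~\ref{sec:fractional} we show that the frozen mass of a small
disk is usually much smaller than its area. In Section~\ref{sec:lower} we
delete one eigenvalue to turn this upper bound into a lower bound. The
proposition follows in Section~\ref{sec:evaluation}, and the theorem in
Section~\ref{sec:combine}.

\subsection{Polynomial approximation in the bulk}\label{sec:dbar}
We use H\"ormander's theorem in the following form
\cite[Section~4.4]{Hormander}. Let $\psi$ be continuous and subharmonic on
$\CC$, with $\Delta\psi\ge\beta>0$ on a neighborhood of the support of
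$v\in C_c^\infty(\CC)$. Then $\bar\partial u=v$ has a solution with
\[
 \int|u|^2e^{-\psi}dA\le\frac2\beta\int|v|^2e^{-\psi}dA .
\]
(The statement for smooth strictly subharmonic weights extends to such
$\psi$ by decreasing approximation.)

\begin{lemma}\label{lem:dbar}
\textup{(a)} Let $f,G\in C_c^\infty(\Omega_\kappa)$, with $f$ real and
$|\Delta f|\le\kappa N$. There is $p\in\Poly_{<N}$ with
\[
 \int|G-p|^2e^f\,d\lambda_N\le\frac2{\kappa N}\int|\bar\partial G|^2e^f\,d\lambda_N .
\]
\textup{(b)} There is $L$ such that $R_N\ge cN$ on
$\Omega'=\{d_\kappa>LN^{-1/2}\}$.
\end{lemma}
\begin{proof}
(a) The function $\psi=2N\widehat Q-f$ is subharmonic, and
$\Delta\psi\ge\kappa N$ on $\Omega_\kappa$. Solve
$\bar\partial u=\bar\partial G$ with this weight. The entire function
$p=G-u$ lies in $L^2(e^{-\psi}dA)$. Since $\psi=2N\log|z|+O_N(1)$ at
infinity, $p\in\Poly_{<N}$. Finally, $e^{f-2NQ}\le e^{-\psi}$, with
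equality on $\Omega_\kappa$.

(b) Let $L\ge2$ and $z\in\Omega'$. Put
$P(w)=Q(z)+2\partial Q(z)(w-z)+\partial^2Q(z)(w-z)^2$. For large $N$,
Taylor's formula gives $Q(w)-\operatorname{Re}P(w)\ge\kappa|w-z|^2/2$ on
$B(z,LN^{-1/2})$. Choose a smooth cutoff $0\le\chi\le1$ supported in this
disk, equal to one on the concentric disk of half the radius, and with
Dirichlet integral bounded by an absolute constant. Then $G=\chi e^{NP}$
satisfies
\[
 |G(z)|e^{-NQ(z)}=1,\qquad \int|G|^2d\lambda_N\le\frac1{\kappa N},\qquad
 \int|\bar\partial G|^2d\lambda_N\le Ce^{-\kappa L^2/4}.
\]
Take $p$ from (a) with $f=0$. By \eqref{eq:submean},
$|G(z)-p(z)|^2e^{-2NQ(z)}\le Ce^{-\kappa L^2/4}$, which is at most $1/4$
for a large fixed $L$. Thus $|p(z)|e^{-NQ(z)}\ge1/2$ and
$\int|p|^2d\lambda_N\le C/N$. Now use \eqref{eq:extremal}.
\end{proof}

\subsection{A fractional moment of the frozen measure}\label{sec:fractional}
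A disk of radius $t$ has mean mass at most $Ct^2$. The next lemma gains a
power of $t$ over the bound that follows from Jensen's inequality.

\begin{lemma}\label{lem:fractional}
There is $a\in(0,1]$ such that
\[
 \E_Y\bigl[m_Y(B(\xi,t))^{1/2}\bigr]\le Ct^{1+a}
\]
whenever $N^{-1}\le t\le e^{-1}$ and $B(\xi,2t^{1/8})\subset\Omega_\kappa$.
\end{lemma}
\begin{proof}
Write $B=B(\xi,t)$ and $\ell=\log(1/t)$. Fix a smooth function $\chi$ that
vanishes on $(-\infty,1/8]$ and equals one on $[1/4,\infty)$. For
$0<\tau\le1$, define
\[
 f(z)=\tau\ell\,\chi\Bigl(\ell^{-1}\log\frac1{|z-\xi|}\Bigr).
\]
Then $f\in C_c^\infty(\Omega_\kappa)$, and $f=\tau\ell$ on $B$. Its
derivatives are supported in $t^{1/4}\le|z-\xi|\le t^{1/8}$, and
\[
 |\nabla f|\le CN^{1/4},\qquad|\Delta f|\le CN^{1/2},\qquad
 \int|\nabla f|^2dA\le C\tau^2\ell,
\]
with $C$ independent of $\tau$. Let $\E_n$ refer to the rank-$n$ ensemble
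of $\lambda_N$, and let $X$ be the sum of $f$ over its points.

Take $n\in\{N,N+1\}$ and $|s|\le1$. Tilting by $e^{sX}$ produces the
rank-$n$ ensemble of $e^{sf}\lambda_N$. Since $f$ has bounded oscillation
on disks of radius $N^{-1/2}$, \eqref{eq:submean} shows that the tilted
intensity $R_n^s$ is at most $CN$ on $S$. Applying
Lemma~\ref{lem:dbar}(a), with weight $e^{sf}$, to each term of
\eqref{eq:variance} gives
\[
 \frac{d^2}{ds^2}\log\E_ne^{sX}
 \le\frac CN\int|\bar\partial f|^2R_n^s\,dA\le C\tau^2\ell .
\]
The means in the two ranks are close. Indeed, $\phi_N$ is orthogonal to
$\Poly_{<N}$, so Lemma~\ref{lem:dbar}(a) also gives
\[
 \E_{N+1}X-\E_NX=\int f|\phi_N|^2d\lambda_N
 \le\dist_{L^2(\lambda_N)}(f\phi_N,\Poly_{<N})
 \le CN^{-1/2}\|\nabla f\|_\infty\le C .
\]
Consequently,
\begin{equation}\label{eq:laplace}
 \E_{N+1}e^{X}\cdot\E_Ne^{-X}\le Ct^{-C\tau^2}.
\end{equation}

Now regard the integration variable in $m_Y(B)$ as an $(N+1)$st
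eigenvalue. The normalizing constants in ranks $N+1$ and $N$ have ratio
$(N+1)h_N$, and the extra point adds $\tau\ell$ to $X$. Therefore
\[
 \E_N\bigl[m_Y(B)e^X\bigr]
 =t^{\tau}\,\E_{N+1}\bigl[\mathbf1_B(y_{N+1})e^X\bigr]
 =t^\tau\,\E_{N+1}e^X\int_B\frac{R^1_{N+1}}{N+1}\,dA
 \le Ct^{2+\tau}\,\E_{N+1}e^X .
\]
By the Cauchy--Schwarz inequality and \eqref{eq:laplace},
\[
 \bigl(\E_Nm_Y(B)^{1/2}\bigr)^2
 \le\E_N\bigl[m_Y(B)e^X\bigr]\,\E_Ne^{-X}\le Ct^{2+\tau-C\tau^2}.
\]
A small fixed $\tau$ gives the result.
\end{proof}

\subsection{A lower bound on the frozen measure}\label{sec:lower}

\begin{lemma}\label{lem:smallball}
Put $b=a/256$. For every disk $B=B(x,s)\subset\Omega'$ and every $\eta>0$,
\[
 \PP_Y\{m_Y(B)\le\eta\}\le Cs^{-2}\eta^{b}.
\]
\end{lemma}
\begin{proof}
The radii $s$ are bounded. We may therefore assume that $\eta$ is below a
small constant and that $s\ge\eta^{1/512}$, since otherwise the right side
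is at least one.

\emph{Step 1: very small $\eta$.} Suppose $\eta\le N^{-8}$. By
\eqref{eq:exterior}, $R_N\le CN$ everywhere, and $\int R_N\,dA=N$. Hence
$\int|z-y|^{-1/2}R_N(y)\,dA(y)\le CN$. For $z\in\Omega'$, the bounds
\eqref{eq:negative}, \eqref{eq:ratio}, and Lemma~\ref{lem:dbar}(b) give
\[
 \E_Y\Bigl(\frac{dm_Y}{dA}(z)\Bigr)^{-1/4}
 \le CN\Bigl(\frac{(N+1)h_N}{h_{N-1}R_N(z)}\Bigr)^{1/4}\le CN .
\]
By convexity, $\E_Ym_Y(B)^{-1/4}\le CNs^{-1/2}$. Markov's inequality
bounds the probability in question by
$CNs^{-1/2}\eta^{1/4}\le Cs^{-2}\eta^{1/8}$.

In the remaining steps $\eta>N^{-8}$. Put $\delta=\eta^{1/32}$, so that
$\delta\ge N^{-1/4}$ and $s\ge\delta^{1/16}$. Let $B'=B(x,s/2)$ and
\[
 dm^i(z)=|z-y_i|^{-2}\,dm_Y(z),\qquad J_i=m^i(B(y_i,\delta)).
\]
The measure $m^i$ depends only on $Y\setminus\{y_i\}$. We write
$n(E)=\#(Y\cap E)$.

\emph{Step 2: deleting an eigenvalue.} By \eqref{eq:deletion} and
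\eqref{eq:ratio}, for every $u>0$,
\begin{equation}\label{eq:sizebias}
 \PP_Y\{y_i\in B',\ m^i(B')\le u\}
 =\frac{(N+1)h_N}{Nh_{N-1}}\,
 \E_{N-1}\bigl[m^i(B')\mathbf1_{\{m^i(B')\le u\}}\bigr]\le Cu .
\end{equation}

\emph{Step 3: little mass lies near the deleted point.} Let $y_i\in B'$.
Apply \eqref{eq:submean} to the polynomial $q_Y(z)/(z-y_i)$. It shows that
$m^i$ has density at most $CNJ_i$ on $B(y_i,N^{-1/2})$. For a small
constant $c_0$, the disk $B(y_i,c_0N^{-1/2})$ thus carries at most half of
$J_i$. Cutting the rest into annuli, we find
\[
 J_i\le8\sum_tt^{-2}\,m_Y(B(y_i,t)),
\]
where $t$ runs over those of the numbers $\delta,\delta/2,\delta/4,\ldots$
that are at least $c_0N^{-1/2}$.

For each such $t$, cover $B'$ by at most $Ct^{-2}$ disks $B(\xi,t)$ with
$\xi\in B'$. The variance of a count is at most its mean, and
$Nt^2\ge c_0^2$. So $\E_Yn(B(\xi,t))^2\le C(Nt^2)^2$.
Lemma~\ref{lem:fractional} applies to $B(\xi,2t)$, because
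$2(2\delta)^{1/8}\le s/2$ for small $\eta$. The Cauchy--Schwarz inequality
now gives
\begin{align*}
 \E_Y\frac1N\sum_{y_i\in B'}J_i^{1/4}
 &\le C\sum_t\sum_\xi t^{-1/2}\,
 \E_Y\Bigl[\frac{n(B(\xi,t))}N\,m_Y(B(\xi,2t))^{1/4}\Bigr]\\
 &\le C\sum_tt^{-2}\,t^{-1/2}\,t^2\,t^{(1+a)/2}\le C\delta^{a/2}.
\end{align*}
By exchangeability and Markov's inequality,
\begin{equation}\label{eq:near}
 \PP_Y\{y_i\in B',\ J_i>\delta^a\}\le C\delta^{a/4}.
\end{equation}

\emph{Step 4: putting the eigenvalue back.} If $m_Y(B)\le\eta$ and
$J_i\le\delta^a$, then
\[
 m^i(B')\le J_i+\delta^{-2}\eta\le2\delta^a .
\]
On the event $\{m_Y(B)\le\eta\}$, every index with $y_i\in B'$ therefore
realizes either the event in \eqref{eq:near} or the event in
\eqref{eq:sizebias} with $u=2\delta^a$. Summing over $i$,
\[
 \E_Y\bigl[n(B')\mathbf1_{\{m_Y(B)\le\eta\}}\bigr]\le CN\delta^{a/4}.
\]
By Lemma~\ref{lem:dbar}(b), $\E_Yn(B')\ge cNs^2$. Chebyshev's inequality
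shows that $n(B')$ is below half its mean with probability at most
$C/(Ns^2)$. Hence
\[
 \PP_Y\{m_Y(B)\le\eta\}\le Cs^{-2}\bigl(\delta^{a/4}+N^{-1}\bigr).
\]
Since $\delta^{a/4}=\eta^{a/128}$ and $N^{-1}<\eta^{1/8}$, the lemma
follows.
\end{proof}

\subsection{From masses of disks to point evaluations}\label{sec:evaluation}
\begin{proof}[Proof of Proposition~\ref{prop:evaluation}]
Take $\alpha=5/b$, and define
\[
 \Xi'=\sup\Bigl\{\frac{t^\alpha}{m_Y(B(y,t))}:B(y,t)\subset\Omega'\Bigr\}.
\]
Each disk $B(y,t)$ contains a disk $B(\xi,s)$, where $s\in(t/4,t/2]$ is an
integer power of two and $\xi\in s(\mathbb Z+i\mathbb Z)$. For each $s$,
at most $Cs^{-2}$ of these disks lie in $\Omega'$. By
Lemma~\ref{lem:smallball},
\[
 \PP_Y\{\Xi'>T\}\le C\sum_{s}s^{-4}\bigl((4s)^\alpha/T\bigr)^b\le CT^{-b},
\]
where the sum is over powers of two not exceeding the diameter of $S$.

Let $d'(z)=\dist(z,\CC\setminus\Omega')$. For a polynomial $p\ne0$, choose
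$z_0$ maximizing $(d')^\alpha|p|^2$, and put $t=d'(z_0)$. On $B(z_0,t/2)$
we have $|p|\le2^{\alpha/2}|p(z_0)|$. Cauchy's estimate for $p'$ gives
$|p|\ge|p(z_0)|/2$ on $B(z_0,ct)$, with $c$ depending only on $\alpha$.
Thus
\[
 \|p\|_Y^2\ge\frac{(ct)^\alpha|p(z_0)|^2}{4\Xi'}
 =\frac{c^\alpha}{4\Xi'}\sup_zd'(z)^\alpha|p(z)|^2 .
\]
If $d_\kappa(z)\ge2LN^{-1/2}$, then $d'(z)\ge d_\kappa(z)/2$. So
\eqref{eq:evaluation} holds with $\Xi_Y=1+C\Xi'$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bulk}]
Choose $\kappa$ with $E\subset\Omega_\kappa$. The proposition gives
$k_M\le C\Xi_Y$ on $E$ for every $M$. Together with \eqref{eq:sandwich},
this yields
\[
 m_Y(E)/m_Y(\CC)\le\nu_Y(E)\le C\,\Xi_Y\,m_Y(\CC).
\]
Now use the tail bound for $\Xi_Y$, Markov's inequality for $m_Y(\CC)$,
and Lemma~\ref{lem:smallball} for a fixed disk inside $E$.
\end{proof}

\subsection{Combining the estimates}\label{sec:combine}
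We first recall the energy gap of \cite[Section~4.3]{Alekseev}. Put
$\ell_j(z,w)=\max\{\log|z-w|,-j\}$ and $S_j=\{z:\dist(z,S)\le1/j\}$. Given
$\mathcal U$, there is an integer $j\ge1$ such that every probability
measure $\nu\notin\mathcal U$ on $S_j$ satisfies
\[
 \iint\ell_j\,d\nu\,d\nu\le\log r-3/j .
\]
Otherwise, counterexamples would have a weak limit point
$\nu\notin\mathcal U$ supported on $S$. Every truncated energy of $\nu$
would be at least $\log r$, and so would $\mathcal E(\nu)$. This forces
$\nu=\omega$, a contradiction. Fix such a $j$. If $Z\subset S_j$ and
$\widehat\mu_Z\notin\mathcal U$, then, after removing the diagonal terms,
\begin{equation}\label{eq:vandermonde}
 \log|V(Z)|^2\le M^2(\log r-3/j)+jM .
\end{equation}

By \eqref{eq:capacity}, there is a compact $E\subset\Omega$ with
$\log\capc E\ge\log r-1/j$. Choose $\kappa$ with $E\subset\Omega_\kappa$.
A monic polynomial of degree $k$ has modulus at least $(\capc E)^k$
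somewhere on $E$. Proposition~\ref{prop:evaluation} therefore gives
\[
 H_k\ge\frac{(\capc E)^{2k}}{C\Xi_Y},\qquad
 M!\prod_{k<M}H_k\ge\frac{(\capc E)^{M(M-1)}}{(C\Xi_Y)^{M}} .
\]
Integrate the exponential of \eqref{eq:vandermonde} against
$m_Y^{\otimes M}$ and divide by this normalizing constant. The result is
\[
 \PP(Z\subset S_j,\ \widehat\mu_Z\notin\mathcal U\mid Y)
 \le\bigl(C\,\Xi_Y\,m_Y(\CC)\bigr)^Me^{-2M^2/j}.
\]
The right side is at most $e^{-M^2/j}$ unless $C\Xi_Ym_Y(\CC)>e^{M/j}$,
an event of probability at most $Ce^{-cM}$. For $M\le\varepsilon N$, the
bounds \eqref{eq:sandwich}, \eqref{eq:exterior}, and \eqref{eq:tail} give
$\PP(Z\not\subset S_j\mid Y)\le e^{-cN}$ for every $Y$. This proves
\eqref{eq:quantitative}, and hence that (ii) implies (i).

Conversely, assume (i). Suppose that $M_N$ equals a constant $M$ along a
subsequence. Since $\omega$ has no atoms, there are $M+1$ disjoint open
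sets of positive $\omega$-measure. The probability measures that charge
all of them form an open neighborhood of $\omega$ that never contains
$\widehat\mu_Z$. This contradicts (i), so $M_N\to\infty$.

Suppose next that $M_N\ge cN$ along a subsequence. By \eqref{eq:submean}
and \eqref{eq:sandwich}, the measures $\E\widehat\mu_Z$ then have
uniformly bounded density in a fixed neighborhood of $S$. They converge to
$\omega$ by (i), so $\omega$ has a bounded density and $U^\omega$ belongs
to the Sobolev space $W^{2,2}_{\mathrm{loc}}$. But $U^\omega$ is constant
almost everywhere on $S$, so its Laplacian vanishes almost everywhere on
$S$. This gives $\omega=0$, which is absurd. Thus $M_N/N\to0$. \qed

\section{Proof of Theorem~\ref{thm:rate}}\label{sec:rate}

Throughout this section the outer boundary is regular analytic,
$1\le M\le\varepsilon N$ for a small fixed $\varepsilon$, and
\[
 \Gamma=\log(2M)+M^2/N .
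\]
The claimed rate is $\Gamma/M$. Since $\Gamma\ge\log2M$, constants and
powers of $M$ can be absorbed in $e^{C\Gamma}$.

Section~\ref{sec:norms} estimates the norms and kernels of the frozen
measure. In Section~\ref{sec:upper} we deduce that the potential of the
smoothed batch is uniformly close to that of $\omega$. In
Section~\ref{sec:lowerrate} we obtain the two terms of the lower bound,
one from the density bound and one from the drop of the potential inside
the droplet.

\subsection{The conditional norms and kernels}\label{sec:norms}
Let $\varphi(z)=z/r+O(1)$ map the exterior of $\gamma$ conformally onto
the exterior of the unit disk. Choose $\theta<1$ and $\kappa>0$ so that
$\varphi$ extends conformally to $\{|\varphi|>\theta^3\}$ and the collar
$\{\theta^3<|\varphi|<1\}$ lies in $\Omega_\kappa$. Let
$\gamma'=\{|\varphi|=\theta\}$, with equilibrium measure $\omega'$. Put
$\widetilde g=\log|\varphi|$ outside $\gamma'$ and
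$\widetilde g=\log\theta$ elsewhere. Then
\[
 U^{\omega'}=\log r+\widetilde g,\qquad g=\max\{\widetilde g,0\}.
\]
Both $g$ and $\widetilde g$ are Lipschitz, and
$|\widetilde g|\asymp\dd$ near $\gamma$.

The Faber polynomial $F_n$ is the polynomial part of $\varphi^n$, so its
leading coefficient is $r^{-n}$. Cauchy's formula on
$\{|\varphi|=\theta^2\}$ gives $|F_n-\varphi^n|\le C\theta^{2n}$ on and
outside $\gamma'$. With the maximum principle, this yields
\begin{equation}\label{eq:faber}
 |F_n|\le Ce^{n\widetilde g},\qquad e^{ng}\le|F_n|+C\qquad\text{on }\CC .
\end{equation}

\begin{lemma}\label{lem:I}
The integral $I_Y=\int e^{2M\widetilde g}\,dm_Y$ satisfies
$\E_YI_Y\le CM^{-1}e^{CM^2/N}$.
\end{lemma}
\begin{proof}
By \eqref{eq:second} and \eqref{eq:exterior},
$\E_YI_Y\le C\int e^{2M\widetilde g-2NW}dA$. The region inside $\gamma$
contributes at most $C/M$.

Outside $\gamma$, the function $\widehat Q$ is harmonic with real-analytic
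boundary values. So $W$ continues real-analytically across $\gamma$ from
the outside. It vanishes on $\gamma$ and has nonnegative outward normal
derivative. Where that derivative is zero, the second normal derivative
equals $4\Delta Q>0$. By compactness, $W\ge c\widetilde g^2$ in an outer
collar. In that collar,
\[
 2M\widetilde g-2NW\le-2M\widetilde g+(4M\widetilde g-2cN\widetilde g^2)
 \le-2M\widetilde g+CM^2/N,
\]
so it contributes at most $CM^{-1}e^{CM^2/N}$. By \eqref{eq:tail}, the
rest of the plane contributes at most $Ce^{-cN}\le C/M$.
\end{proof}

We collect the random constants in
\[
 \Theta_Y=\Xi_Y\bigl(1+m_Y(\CC)+I_Y/\E_YI_Y\bigr)\ge1 .
\]
Proposition~\ref{prop:evaluation} and Markov's inequality give
\begin{equation}\label{eq:theta}
 \PP_Y\{\Theta_Y>T\}\le CT^{-c},\qquad T\ge1 .
\end{equation}
Test the definition of $H_M$ with $r^MF_M$, and that of $k_M$ with $1$ and
$F_{M-1}$. By \eqref{eq:faber},
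\begin{equation}\label{eq:trial}
 H_M\le Cr^{2M}I_Y,\qquad
 k_M(z)\ge\frac{c\,e^{2(M-1)g(z)}}{m_Y(\CC)+I_Y}\quad(z\in\CC).
\end{equation}

For bounds in the other direction, put $\eta=c_1/M+C_1N^{-1/2}$, with
$c_1$ small and $C_1$ large. The curve $\{\widetilde g=-\eta\}$ lies
between $\gamma'$ and $\gamma$, and on it
$d_\kappa\ge c\eta\ge2LN^{-1/2}$. Thus \eqref{eq:evaluation} gives
$|p|^2\le CM^\alpha\Xi_Y\|p\|_Y^2$ on this curve. Its Green function is at
most $g+\eta$, and $M\eta\le C\Gamma$. The Bernstein--Walsh inequality
therefore shows that
\begin{equation}\label{eq:BM}
 |p(z)|^2\le\Xi_Y\,e^{C\Gamma}e^{2Mg(z)}\|p\|_Y^2,
 \qquad z\in\CC,\quad\deg p\le M .
\end{equation}
Taking $p$ monic of degree $M-1$, and $z\in\gamma$ with
$|p(z)|\ge r^{M-1}$, we get
\begin{equation}\label{eq:Hlower}
 H_{M-1}\ge r^{2M}e^{-C\Gamma}/\Xi_Y .
\end{equation}

\subsection{The upper bound}\label{sec:upper}
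The following inequality is proved in Appendix~\ref{app:transport}.

\begin{lemma}[Transport from a potential bound]\label{lem:transport}
Let $\nu$ be a probability measure supported in a fixed disk, and suppose
that $|U^\nu-U^\omega|\le\eta$ on $\CC$. Then $\Was(\nu,\omega)\le C\eta$,
where $C$ depends only on $\gamma$ and the disk.
\end{lemma}

Fix $\rho\ge2$ with $S\subset B(0,\rho/2)$, and put
$v=\log|q_Z|-MU^\omega$. By \eqref{eq:second},
$\E[\|q_Z\|_Y^2\mid Y]=(M+1)H_M$. So \eqref{eq:BM}, \eqref{eq:trial}, and
Lemma~\ref{lem:I} give
\begin{equation}\label{eq:vplus}
 \E\Bigl[\sup_{\CC}e^{2v}\Bigm|Y\Bigr]\le e^{C\Gamma}\Theta_Y .
\end{equation}
For $|z|\le3\rho$, the bounds \eqref{eq:trial} and \eqref{eq:Hlower} imply
$H_{M-1}k_M(z)\ge e^{2MU^\omega(z)-C\Gamma}/\Theta_Y$. Applying
\eqref{eq:negative} to the batch, we obtain
\[
 \E\bigl[e^{-v(z)/2}\bigm|Y\bigr]
 \le e^{C\Gamma}\Theta_Y^{1/4}\int\frac{d\nu_Y(y)}{|z-y|^{1/2}} .
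\]
Since $\nu_Y$ has mass $M$, integration in $z$ yields
\begin{equation}\label{eq:vminus}
 \E\Bigl[\int_{B(0,3\rho)}e^{-v/2}\,dA\Bigm|Y\Bigr]\le e^{C\Gamma}\Theta_Y .
\end{equation}

Let $\widetilde\mu$ be obtained from $\widehat\mu_Z$ by spreading each
atom uniformly over a disk of radius $1/M$ about it. Then
$\Was(\widehat\mu_Z,\widetilde\mu)\le1/M$. Because $U^\omega$ is
Lipschitz, $M(U^{\widetilde\mu}-U^\omega)(z)$ differs by at most $C$ from
the average of $v$ over $B(z,1/M)$. For $|z|\le2\rho$, Jensen's inequality
places this average between
\[
 -2\log\Bigl(M^2\int_{B(0,3\rho)}e^{-v/2}dA\Bigr)
 \qquad\text{and}\qquad\frac12\log\sup_{\CC}e^{2v}.
\]
Using $\E\log(1+X)\le\log(1+\E X)$ with \eqref{eq:vplus} and
\eqref{eq:vminus}, we conclude that
\[
 \E\Bigl[M\sup_{|z|\le2\rho}|U^{\widetilde\mu}-U^\omega|\Bigm|Y\Bigr]
 \le C(\Gamma+\log\Theta_Y).
\]

If $Z\subset B(0,\rho)$, then $U^{\widetilde\mu}-U^\omega$ is harmonic for
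$|z|\ge2\rho$ and vanishes at infinity. The last supremum is then the
supremum over $\CC$, and Lemma~\ref{lem:transport} applies to
$\widetilde\mu$. If $Z\not\subset B(0,\rho)$, then
$\Was(\widehat\mu_Z,\omega)\le2\sum_j|z_j|\mathbf1_{\{|z_j|\ge\rho\}}$.
This sum has conditional mean at most $e^{-cN}$, by \eqref{eq:sandwich},
\eqref{eq:exterior}, and \eqref{eq:tail}. Altogether,
\begin{equation}\label{eq:upper}
 M\,\E\bigl[\Was(\widehat\mu_Z,\omega)\bigm|Y\bigr]\le C(\Gamma+\log\Theta_Y).
\end{equation}

\subsection{The lower bound}\label{sec:lowerrate}
Let $T_Y=\int\dd\,d\nu_Y$ be the conditional mean of $\sum_j\dd(z_j)$.
Near $\gamma$ the density of $\nu_Y$ is at most $CN$. For a small $c$, the
strip $\{\dd<cM/N\}$ therefore has $\nu_Y$-mass at most $M/2$. Hence, for
every $Y$,
\begin{equation}\label{eq:lower1}
 T_Y\ge cM^2/N .
\end{equation}

To obtain the logarithm, we use the identity
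\[
 \sum_{j=1}^M\widetilde g(z_j)=\int\log|q_Z|\,d\omega'-M\log r .
\]
The curve $\gamma'$ is a fixed compact subset of $\Omega_\kappa$, so
$k_{M+1}\le C\Xi_Y$ on it, with no dependence on $M$. By \eqref{eq:second}
and \eqref{eq:trial},
\[
 \E\bigl[|q_Z(z)|^2\bigm|Y\bigr]=H_Mk_{M+1}(z)\le Cr^{2M}\Xi_YI_Y,
 \qquad z\in\gamma' .
\]
Since $\widetilde g\ge-C\dd$, Jensen's inequality and Lemma~\ref{lem:I}
give
\[
 -CT_Y\le2\int\widetilde g\,d\nu_Y\le\log(C\Xi_YI_Y)
 \le C+\log\Theta_Y-\log M+CM^2/N .
\]
The last term is at most $CT_Y$ by \eqref{eq:lower1}. Thus
\begin{equation}\label{eq:lower2}
 CT_Y\ge\log M-\log\Theta_Y-C .
\end{equation}

\subsection{Combining the estimates}
The middle inequality in \eqref{eq:rate} holds because $\dd$ is
$1$-Lipschitz and vanishes on the support of $\omega$. By
\eqref{eq:theta}, the event $\{\Theta_Y\le M^{1/2}\}$ has probability at
least $1-CM^{-c}$. On this event \eqref{eq:upper} gives the upper bound.
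Also, \eqref{eq:lower1} and \eqref{eq:lower2} give $T_Y\ge c\Gamma$ once
$M$ exceeds a constant. For smaller $M$ the conditional statement is
vacuous after $C$ is increased.

It remains to average over $Y$. The upper bound follows from
\eqref{eq:upper}, since $\E_Y\log\Theta_Y\le C$. When $CM^{-c}\le1/2$, the
lower bound follows from the conditional one. Otherwise $M$ and $\Gamma$
are bounded, and Corollary~\ref{cor:bulk}, applied to a closed disk in
$\Omega$, gives $\E_YT_Y\ge c$. \qed

\section{Conclusion}\label{sec:conclusion}

Under the capacity condition \eqref{eq:capacity}, a quenched batch follows
harmonic measure precisely when $1\ll M\ll N$. For a regular analytic
outer boundary, the error has two sources. The density of new points is at
most of order $N$, so they need a layer of width at least of order $M/N$.
In addition, some of them enter the droplet, which produces the term
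$M^{-1}\log M$. Theorem~\ref{thm:rate} shows that the error in their
positions along the boundary is of no larger order.

We have not identified the constants in \eqref{eq:rate} or the rate for
singular boundaries. The limiting law of the angular fluctuations and the
behavior of many successive batches, both asked about in \cite{Alekseev},
are not settled here. Our estimates also use the determinantal structure,
so they do not cover Coulomb gases at other temperatures.

\appendix
\section{Transport from a bound on the potential}\label{app:transport}

\begin{proof}[Proof of Lemma~\ref{lem:transport}]
Let $\psi$ be a bounded continuous function. Suppose that its
distributional Laplacian $\psi_{xx}+\psi_{yy}=2\pi\sigma$ is compactly
supported and is the sum of a bounded area density and a bounded
arclength density on $\gamma$. By Liouville's theorem,
$\psi=U^\sigma+\mathrm{const}$. Fubini's theorem gives
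\begin{equation}\label{eq:duality}
 \Bigl|\int\psi\,d(\nu-\omega)\Bigr|
 =\Bigl|\int(U^\nu-U^\omega)\,d\sigma\Bigr|\le\eta\,|\sigma|(\CC).
\end{equation}

Fix a small $t_0$ so that $\dd$ is smooth up to $\gamma$ on each side, as
far as distance $3t_0$. Put $t_1=t_0/11$. Let $\chi\ge0$ be smooth, equal
to one on $B(0,1)$, and supported in $B(0,2)$. For $x\in\gamma$ and
$t\le t_0$, the function $\psi(z)=\dd(z)\chi((z-x)/t)$ vanishes on
$\gamma$, and its Laplacian has total variation at most $Ct$. We can also
take for $\psi$ a fixed smooth nonnegative function that vanishes on
$\gamma$ and equals one on $\{\dd\ge t_1\}$. These two choices in
\eqref{eq:duality} give
\begin{equation}\label{eq:carleson}
 \int_{B(x,t)}\dd\,d\nu\le C\eta t,\qquad\nu\{\dd\ge t_1\}\le C\eta .
\end{equation}

It is enough to bound $\int f\,d(\nu-\omega)$ for smooth real
$1$-Lipschitz functions $f$. Let $\widetilde f$ be the bounded harmonic
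extension of $f|_\gamma$ to both sides of $\gamma$. It is smooth up to
$\gamma$ from each side. Map either side, on the Riemann sphere,
conformally onto the unit disk. The map extends conformally across
$\gamma$. In the new coordinate the boundary values of $\widetilde f$ have
derivative at most $C$. By Parseval's identity, the holomorphic function
$\partial\widetilde f$ has Hardy $H^2$ norm at most $C$. Its nontangential
maximal function then has $L^2$ norm at most $C$, by the Hardy--Littlewood
theorem \cite[Theorem~II.3.1]{Garnett}.

This has two consequences. First, the jump of the normal derivative of
$\widetilde f$ across $\gamma$ has $L^1$ norm at most $C$. So
\eqref{eq:duality} gives
\begin{equation}\label{eq:harmonicpart}
 \Bigl|\int\widetilde f\,d(\nu-\omega)\Bigr|\le C\eta .
\end{equation}
Second, integrating the gradient along nontangential segments in the disk
shows that
\[
 f^*(x)=\sup\Bigl\{\frac{|f(z)-\widetilde f(z)|}{\dd(z)}:
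 0<\dd(z)<t_1,\ |z-x|<2\dd(z)\Bigr\},\qquad x\in\gamma,
\]
has $L^2$ norm, and hence $L^1$ norm, at most $C$ with respect to
arclength.

We finish with Carleson's covering argument. For $u>0$, let $E_u$ be the
set of points with $0<\dd<t_1$ and $|f-\widetilde f|>u\,\dd$. By Vitali's
lemma there are points $w_j\in E_u$, with $s_j=\dd(w_j)$, such that the
disks $B(w_j,2s_j)$ are disjoint and the disks $B(w_j,10s_j)$ cover $E_u$.
Each $B(w_j,2s_j)$ contains an arc of $\gamma$ of length $s_j$, on which
$f^*>u$. Each $B(w_j,10s_j)$ lies in a disk of radius $11s_j\le t_0$
centered on $\gamma$. By \eqref{eq:carleson},
\[
 \int_{E_u}\dd\,d\nu\le C\eta\sum_js_j
 \le C\eta\,\operatorname{length}\{f^*>u\}.
\]
Integration in $u$ gives
$\int_{\{\dd<t_1\}}|f-\widetilde f|\,d\nu\le C\eta$. On the fixed disk
that supports $\nu$ we have $|f-\widetilde f|\le C$. So the second bound
in \eqref{eq:carleson} gives the same estimate over $\{\dd\ge t_1\}$.
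Since $f=\widetilde f$ on the support of $\omega$, these two bounds and
\eqref{eq:harmonicpart} show that $|\int f\,d(\nu-\omega)|\le C\eta$.
\end{proof}

\end{document}
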